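\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Delay-Compensated Bang-Bang Control of a Screw Extruder Under Bounded, Unknown and Arbitrarily Fast Speed Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the flow control of a screw extruder for 3D printing, modeled as a nonlinear system whose input delay depends on the state and on a fluctuating transport speed. Diagne, Bekiaris-Liberis and Krstic proved Global Asymptotic Stability (GAS) of a Bang-Bang predictor feedback for this model when the speed is a known sinusoid whose amplitude and frequency keep the delay rate below one. We combine their nominal law with an interval predictor and with an input rate limit that is set from the initial data. For Lipschitz initial inputs, Global Exponential Stability (GES) is proved for every slope of the nominal law and every measurable speed lying between known positive bounds. The speed may be unknown and the delay rate is unrestricted. The decay is strictly faster than under constant feeding. Under the earlier hypotheses, a suitable tuning reproduces the earlier controller after an arbitrarily short start-up. Finally, for unknown fluctuations of relative amplitude $\epsilon\to0$, the best decay exponent that any causal controller can guarantee is shown to be $\left(\ln\frac1\epsilon-\ln\ln\frac1\epsilon\right)/D^*+O(1)$, where $D^*$ is the nominal delay at the setpoint. With a suitable slope, the proposed controller attains this value up to an additive constant.
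\end{abstract}

\section{Introduction}

Screw extrusion lets a 3D printer work directly from plastic pellets. The flow through the nozzle is determined by the length of the completely filled part of the barrel, and this length is regulated by feeding material at the opposite end. A change of feed therefore acts after a delay, which depends both on the regulated length and on the speed at which the material travels. That speed fluctuates with the temperature and viscosity of the polymer, and it is hard to forecast.

For a constant speed, a delay-compensated piecewise exponential (``Bang-Bang'') controller was proposed in \cite{DK15}, using the predictor of \cite{BK13}. Diagne, Bekiaris-Liberis and Krstic \cite{DBK} extended it to the speed $c(t)=\theta_1(1+\epsilon\cos\omega t)$. Their main result, \cite[Theorem~3]{DBK}, gives GAS when $c$ is known and $(\epsilon,\omega)$ satisfies one of three conditions. These conditions keep the delay rate below one, so that the delayed time can be inverted. The case of an unknown fluctuation is posed as an open problem in the conclusions of \cite{DBK}.

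Other work on extruders treats the mass balance equations \cite{DSW}, the melting process \cite{KSDK}, and linear models with constant boundary and distributed delays \cite{ZQ}. The global predictor designs of \cite{DBOK,LSD} concern transport actuators with a known speed law, in which inputs arrive in the order in which they were issued. For uncertain delays, the nonlinear result of \cite{BK13b} is local and requires a small perturbation with a small rate. For linear plants, \cite{KK13} allows any rate if the perturbation is small, \cite{BMP} allows inputs to be reordered if the rate is small on average, and \cite{PEPR} uses interval predictors under matrix inequality conditions. To our knowledge, no published result removes the hypotheses of \cite[Theorem~3]{DBK} or determines the optimal decay rate for this model.

In the present paper the speed is only required to stay between known positive bounds. The controller computes an upper and a lower prediction of the state and applies the nominal law to the point between them that is closest to the setpoint, through a rate limiter set from the initial data. For Lipschitz initial inputs we prove GES, whatever the slope of the nominal law (Theorem~\ref{main}). A constant feed also stabilizes the extruder, so the value of feedback lies in the speed of convergence. Our controller always converges strictly faster than the constant feed. In the setting of \cite{DBK} it compensates the delay exactly after the start-up (Corollary~\ref{periodic}). For fluctuations of small amplitude $\epsilon$ and any frequency, it recovers the delay-free decay exponent up to $O(\epsilon)$ (Theorem~\ref{rate}). If these small fluctuations are unknown and the slope is chosen appropriately, no causal controller guarantees an exponent that is larger by more than a constant (Theorem~\ref{optimal}).

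Several ingredients are borrowed. Interval predictors for uncertain input delays appear in \cite{PEPR}, and freezing the input over the prediction horizon is classical in predictive control \cite{CMT}. Our order arguments are those of monotone control systems \cite{AS}, and one step uses a Halanay-type comparison \cite{Hal}. What we add is a prediction horizon that remains well defined when the delayed time is not monotone, a feedback that preserves the sign of the predicted error, and the matching limitation on all controllers.

Section~\ref{model} recalls the model and Section~\ref{nominal} the nominal law. Section~\ref{design} contains the controller and the stability theorem. Section~\ref{application} applies it to periodic fluctuations, and Section~\ref{sharp} determines the optimal decay exponent. The supporting lemmas are proved in the Appendix.

\section{Delay System Model of the Screw Extruder}\label{model}

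\subsection{Non-isothermal model with an uncertain speed}

Let $L$ be the length of the extruder, $x(t)$ the length of its fully filled zone, and $U(t)\in[0,1)$ the inlet filling ratio. The non-isothermal model of \cite{DBK} is
\begin{gather}
\dot x(t)=c(t)\,g\big(x(t),U(\phi(t))\big),\qquad \phi(t)=t-\frac{L-x(t)}{c(t)},\label{plant}\\
g(x,u)=\frac{u-q(x)}{1-u},\qquad q(x)=\frac{\theta_2x}{1+\theta_2x},\label{g}
\end{gather}
where $\theta_2>0$. The function $q$ is increasing and $\theta_2$-Lipschitz on $[0,\infty)$, and $g$ is increasing in $u$. We replace the sinusoidal speed of \cite{DBK} by the following class.

\begin{assum}\label{speed}
The speed $c$ is measurable, and there are known continuous functions $c^\pm$ and constants $c_{\min},c_{\max}$ such that
\[
0<c_{\min}\le c^-(t)\le c(t)\le c^+(t)\le c_{\max},\qquad t\ge0 .
\]
\end{assum}

A known speed corresponds to $c^-=c^+=c$. The delay is at most $h=L/c_{\min}$. An \emph{initial condition} consists of $x(0)=x_0\in[0,L)$ and a Lipschitz input history $U_0:[-h,0]\to[0,1)$. We fix a setpoint $x^*\in(0,L)$ whose equilibrium feed $u^*=q(x^*)$ is smaller than the feeding capacity $v_{\max}<1$, and we set
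\begin{equation}
\Omega(t)=|x(t)-x^*|+\sup_{t-h\le\theta\le t}|U(\theta)-u^*| .
\end{equation}

\subsection{Comparison properties}

For an input signal $W$, a number $s\in[c_{\min},c_{\max}]$ and $x\ge0$, let
\begin{equation}
f(t,x,s;W)=s\,g\left(x,W\left(t-\frac{(L-x)_+}{s}\right)\right).
\end{equation}
The plant is $\dot x=f(t,x,c(t);U)$. The positive part extends the model beyond $L$, and we shall show that the closed-loop state never reaches $L$. Let $W$ be Lipschitz with values in a compact subset of $[0,1)$. Then $f$ is bounded, Lipschitz in $x$, and nonnegative at $x=0$, and so are its maximum and minimum over $s\in[c^-(t),c^+(t)]$. The corresponding scalar equations have unique global solutions in $[0,\infty)$, with the following two properties. Neither requires $\phi$ to be monotone.
\begin{itemize}
\item[(C1)] The right-hand sides are nondecreasing in $W$, and the usual comparison of subsolutions and supersolutions applies.
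\item[(C2)] Let $y_0\ge0$. While a solution $y$ reads only input values $u\ge q(y_0)$, each of the inequalities $y\ge y_0$ and $y>y_0$ persists. The same holds with all inequalities reversed.
\end{itemize}
Property (C2) follows from $g(y,u)\ge g(y,q(y_0))\ge-\theta_2|y-y_0|/(1-q(y_0))$ and the symmetric bound.

\section{The Constant Feed and the Nominal ``Bang-Bang'' Control Law}\label{nominal}

\subsection{Open-loop decay rate}

Let $\alpha=\theta_2/(1+\theta_2x^*)$ and $H=(x-x^*)e^{\alpha x}$. We have $1+\alpha(x-x^*)=(1-u^*)/(1-q(x))$ and
\[
g(x,u)=(1-q(x))\left[-\theta_2(x-x^*)+\frac{u-u^*}{(1-u)(1-u^*)}\right].
\]
Hence, along \eqref{plant},
\begin{equation}\label{H}
\dot H=-\alpha\,c(t)H+c(t)\,e^{\alpha x}\,\frac{U(\phi(t))-u^*}{1-U(\phi(t))}.
\end{equation}
Under the constant feed $U\equiv u^*$, a nonzero error therefore has the exact order $\exp(-\alpha\int_0^tc)$.

\subsection{Piecewise exponential feedback}

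The nominal law of \cite{DK15,DBK} is
\begin{equation}\label{v}
v(x)=\begin{cases}
u^*+(v_{\max}-u^*)\dfrac{1-e^{a_{\rm l}(x-x^*)}}{1-e^{-a_{\rm l}x^*}},&0\le x\le x^*,\\[3mm]
u^*-u^*\dfrac{1-e^{-a_{\rm r}(x-x^*)}}{1-e^{-a_{\rm r}(L-x^*)}},&x^*\le x\le L,
\end{cases}
\end{equation}
and we put $v(x)=0$ for $x>L$. Let $k$ and $S_{\min}$ be the smaller and the larger of the numbers $(v_{\max}-u^*)/x^*$ and $u^*/(L-x^*)$. Given a slope $S\ge S_{\min}$, the gains $a_{\rm l},a_{\rm r}\ge0$ are determined by $v'(x^*)=-S$, where a zero gain stands for the linear limit. The function $v$ is nonincreasing and $S$-Lipschitz, with values in $[0,v_{\max}]$. Since $|v-u^*|$ is concave on $[0,x^*]$ and on $[x^*,L]$,
\begin{equation}\label{sector}
k|x-x^*|\le|v(x)-u^*|\le S|x-x^*|,\qquad 0\le x\le L .
\end{equation}

\section{Predictor Feedback Control Without a Bound on the Delay Rate}\label{design}

\subsection{Predictor feedback design}

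When $\phi$ is not monotone, one input value can act at several times, and the prediction time $\phi^{-1}(t)$ used in \cite{DBK} does not exist. We replace $\phi$ by a lower bound that increases along every trajectory. Let $\chi(r;t,x)$, $r\ge t$, be the fastest draining trajectory, that is, the solution of $\dot\chi=-c^+(r)q(\chi)$ with $\chi(t)=x$. Fix $\eta\in(0,1)$ and define
\begin{equation}\label{psi}
\psi(t,x)=\min_{r\ge t}\left\{r-\frac{(L-\chi(r;t,x))_+}{c^-(r)}-\eta\,(r-t)\right\}.
\end{equation}
By a \emph{path} we mean a locally Lipschitz function $y:[0,\infty)\to[0,\infty)$ with $\dot y\ge-c^+q(y)$ almost everywhere. Since $g(x,u)\ge-q(x)$, the trajectories of the model are paths. By Lemma~\ref{clock}, for each path $y$ and each $t\ge0$ there is a unique time $\sigma(t,y)\in[t,t+h]$ at which $\psi(\cdot,y(\cdot))$ equals $t$. We write $\Pi(t,y)=y(\sigma(t,y))$.

Let $U^t(\theta)=U(\min\{\theta,t\})$ be the input frozen at time $t$. Define paths $X_t^\pm$ by $X_t^\pm=x$ on $[0,t]$ and, for $r\ge t$, by
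\begin{equation}\label{X}
\dot X_t^+(r)=\max_{c^-(r)\le s\le c^+(r)}f\big(r,X_t^+(r),s;U^t\big),\qquad
\dot X_t^-(r)=\min_{c^-(r)\le s\le c^+(r)}f\big(r,X_t^-(r),s;U^t\big).
\end{equation}
The predictor states are
\begin{equation}\label{P}
P^\pm(t)=\Pi(t,X_t^\pm),\qquad P(t)=\max\big\{P^-(t),\min\{P^+(t),x^*\}\big\}.
\end{equation}
By (C1) and Lemma~\ref{clock}, $P^-\le P^+$, so $P$ is the point of $[P^-,P^+]$ closest to $x^*$. It is computed from $x(t)$, the input on $[t-h,t]$ and the bounds $c^\pm$, without using $c$.

The control is a Lipschitz continuation of $U_0$ that follows $v(P)$ at a limited rate. For almost every $t\ge0$,
\begin{equation}\label{law}
|\dot U(t)|\le R,\qquad \dot U(t)=R\,\sgn\big(v(P(t))-U(t)\big)\quad\text{if } U(t)\ne v(P(t)).
\end{equation}
The rate limit keeps the right-hand side of \eqref{plant} Lipschitz in $x$. With $A=c_{\max}/(1-v_{\max})$ and $\bar u=\max\{v_{\max},\max U_0\}$, the controller selects at time zero any number
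\begin{equation}\label{R}
R\ge\max\left\{\frac{SA}{\eta},\ \frac{2c_{\max}}{(1-\bar u)(L-x_0)}\right\}.
\end{equation}
The second term prevents an overflow during the start-up. It also gives $1/R\le h/2$.

\subsection{Stability analysis}

\begin{thm}\label{main}
Let Assumption~\ref{speed} hold, and let $S\ge S_{\min}$ and $\eta\in(0,1)$. There are constants $M,\gamma>0$, depending only on $\theta_2$, $L$, $x^*$, $v_{\max}$, $S$, $\eta$, $c_{\min}$ and $c_{\max}$, with the following property. For every initial condition and every $R$ satisfying \eqref{R}, the closed-loop system \eqref{plant}, \eqref{psi}--\eqref{law} has a solution on $[0,\infty)$, and every solution satisfies the following.
\begin{enumerate}
\item $x(t)\in[0,L)$ for $t\ge0$, and $U(t)\in[0,v_{\max}]$ for $t\ge1/R$.
\item $x$ is monotone on $[3h,\infty)$.
\item For all $t\ge0$,
\begin{equation}\label{GES}
\Omega(t)\le M\exp\left(-(\alpha+\gamma)\int_0^tc(r)\,dr\right)\Omega(0).
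\end{equation}
\item If $c^-=c^+=c$, then $U(t)=v(P(t))$ for $t\ge1/R$, and for all $t\ge0$ if this equality holds at $t=0$. If moreover $c\in C^1$ and
\begin{equation}\label{feas}
\frac1{1+\theta_2x}+(L-x)\frac{\dot c(t)}{c(t)^2}\ge\eta\qquad\text{for all } t\ge0,\ x\in[0,L],
\end{equation}
then $\phi$ is increasing and $P(t)=x(\phi^{-1}(t))$, which is the predictor state of \cite{DBK}.
\end{enumerate}
\end{thm}

\textbf{Proof:} Existence follows from Lemma~\ref{exist}, item 1) and the first part of item 4) from Lemma~\ref{start}, and item 2) from Lemma~\ref{sign}.

By Lemmas~\ref{sign} and~\ref{effort}, for $t\ge6h$ we have
\[
(U(\phi(t))-u^*)(x(t)-x^*)\le0,\qquad |U(\phi(t))-u^*|\ge\gamma|x(t)-x^*| .
\]
Hence \eqref{H} gives $\frac{d}{dt}|H|\le-(\alpha+\gamma)c(t)|H|$ for almost every $t\ge6h$. Furthermore, $|x-x^*|\le|H|\le e^{\alpha L}|x-x^*|$, and Lemma~\ref{sign} gives
\begin{equation}\label{OmegaE}
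\Omega(t)\le(1+S)\,|x(t-h)-x^*|,\qquad t\ge4h .
\end{equation}
Together with the bound of Lemma~\ref{transient} on $[0,7h]$, these estimates prove \eqref{GES}.

Finally, let $c^\pm=c$ and assume \eqref{feas}. For $x\in[0,L]$, the derivative in $r$ of the expression minimized in \eqref{psi} is
\[
1-q(\chi)+(L-\chi)\dot c/c^2-\eta\ge0 .
\]
Thus $\psi(t,x(t))=\phi(t)$, and $\phi$ is increasing by Lemma~\ref{clock}. Until the time $\phi^{-1}(t)$ the plant reads only inputs issued up to time $t$, so it coincides with $X_t^\pm$ by uniqueness for \eqref{X}. Therefore $P^\pm(t)=x(\phi^{-1}(t))$. \cqfd

\begin{remark}
The constants $M$ and $\gamma$ do not depend on $R$, on the initial condition, or on how fast $c$ varies. We do not claim that closed-loop solutions are unique in general. The estimates hold for all of them.
\end{remark}

\section{Application to Periodic Fluctuations}\label{application}

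Let $c(t)=\theta_1(1+\epsilon\cos\omega t)$ with $\theta_1>0$. Put $\nu=\epsilon\omega/(1-\epsilon)^2$ and $\nu_0=\theta_1\theta_2/(1+\theta_2L)^2$. Theorem~3 of \cite{DBK} assumes one of
\begin{equation}\label{old}
\nu<\nu_0;\qquad \nu_0<\nu<\theta_1/L\ \text{ and }\ \theta_2L<1;\qquad \nu_0<\nu<4\nu_0\ \text{ and }\ \theta_2L>1 .
\end{equation}
Define
\[
\mu(\epsilon)=\max_{s\in\mathbb R}\frac{\sin s}{(1+\epsilon\cos s)^2},\qquad \ell=\max_{0\le x\le L}(L-x)(1+\theta_2x).
\]

\begin{cor}\label{periodic}
For every $\epsilon\in[0,1)$ and every $\omega\ge0$, items 1)--3) of Theorem~\ref{main} hold with $c^\pm=c$. They also hold with $c^\pm=\theta_1(1\pm\bar\epsilon)$ for any $\bar\epsilon\in[\epsilon,1)$, in which case the controller uses neither $\epsilon$ nor $\omega$. Condition \eqref{feas} holds for some $\eta\in(0,1)$ if and only if
\begin{equation}\label{exact}
\epsilon\,\omega\,\mu(\epsilon)\,\ell<\theta_1,
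\end{equation}
and each condition in \eqref{old} implies \eqref{exact}. With $c^\pm=c$ and such an $\eta$, the control law is that of \cite{DBK} for $t\ge1/R$.
\end{cor}

\textbf{Proof:} Both choices of $c^\pm$ satisfy Assumption~\ref{speed}. The minimum over $t$ of the left-hand side of \eqref{feas} is
\[
\frac1{1+\theta_2x}-\frac{(L-x)\,\epsilon\omega\mu(\epsilon)}{\theta_1}.
\]
It is positive on $[0,L]$ exactly when \eqref{exact} holds. We have $\mu(\epsilon)\le(1-\epsilon)^{-2}$ and $\ell\le(1+\theta_2L)^2/(4\theta_2)=\theta_1/(4\nu_0)$, while $\ell=L$ if $\theta_2L\le1$. So each condition in \eqref{old} gives $\nu\ell<\theta_1$, and hence \eqref{exact}. The last assertion is item 4) of Theorem~\ref{main}. \cqfd

\begin{remark}
The left-hand side of \eqref{feas} is the denominator in the predictor of \cite{DBK}, evaluated at zero feed. If \eqref{exact} fails, it vanishes at some time and some $x\in[0,L)$. Thus that predictor has to be modified in order to cover all amplitudes and frequencies on the whole physical domain.
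\end{remark}

\section{The Optimal Decay Rate Under Unknown Fluctuations}\label{sharp}

In this section $c_{\min}=\theta_1(1-\epsilon)$, $c_{\max}=\theta_1(1+\epsilon)$, and $\eta\in(0,1-q(L))$ is fixed. Set
\[
D^*=\frac{L-x^*}{\theta_1},\qquad \lambda_S=\frac{\theta_1\,(S+q'(x^*))}{1-u^*}.
\]
The number $\lambda_S$ is the decay exponent of the linearization of the delay-free loop $\dot x=\theta_1g(x,v(x))$. The symbols $C$, $C_1$, $C_2$ and $\epsilon_0$ denote positive constants that depend only on $\theta_1,\theta_2,L,x^*,v_{\max}$ and $\eta$. The value of $C$ may change from line to line.

A \emph{causal controller} assigns to each initial condition, and each measurable speed between $c^-$ and $c^+$, a nonempty set of solutions $(x,U)$ of \eqref{plant} on $[0,\infty)$. Here $x$ is locally absolutely continuous and $U$ is Borel with values in $[0,1)$. Causality means that if two speeds agree on $[0,t]$, then each solution for the first agrees up to time $t$ with some solution for the second. This allows discontinuous inputs, unlimited memory and exact measurement of the past speed. By Lemma~\ref{exist}, \eqref{law} with $R$ selected as in \eqref{R} is a causal controller.

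A controller \emph{guarantees the exponent} $\lambda>0$ if there is $M$ such that $\Omega(t)\le Me^{-\lambda t}\Omega(0)$ for all initial conditions, speeds, solutions and $t\ge0$.

\subsection{Decay rate of the proposed controller}

\begin{thm}\label{rate}
There are $\epsilon_0$ and $C_1$ such that, under Assumption~\ref{speed} with $0<\epsilon\le\epsilon_0$ and for every $S\ge S_{\min}$, the controller \eqref{law}, \eqref{R} guarantees every exponent $\lambda>0$ that satisfies
\begin{equation}\label{lambda}
\lambda\le(1-\epsilon)^3\lambda_S\left(1-C_1\,\epsilon S\,e^{(1+6\epsilon)\lambda D^*}\right).
\end{equation}
In particular, for fixed $S$ it guarantees the exponent $\lambda_S-O(\epsilon)$ as $\epsilon\to0$.
\end{thm}

\textbf{Proof:} We take $C_1\ge1$, so that \eqref{lambda} forces $\epsilon S\le1$. We use the notation of Lemmas~\ref{sign} and~\ref{effort}. Thus $E=|x-x^*|$, $p=|P-x^*|$ and $w=|U-u^*|$, the predictor state is $P(t)=X_t(\sigma(t))$, and the constant $K$ satisfies $K\le CS$. Note also that $1\le CS$, since $S\ge k$. Put $d=(1+2\epsilon)D^*$ and $\tau=4\epsilon D^*$.

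\emph{1) Localization.} Choose $\epsilon_0\le1/4$ so small that $q(L)c_{\max}/c_{\min}\le1-\eta$. For $x\in[0,L]$ we have $\chi(r;t,x)\ge x-c_{\max}q(L)(r-t)$, and so
\begin{equation}\label{psilow}
\psi(t,x)\ge t-(L-x)/c_{\min}.
\end{equation}
Since $\Omega(0)\le L+1$ and $p\le E$, Theorem~\ref{main} gives a time $T\ge6h$, the same for all solutions, after which
\begin{gather}
E\le\epsilon^2(L-x^*),\qquad w\le\tau/h,\qquad \frac1{1-U}\ge\frac{1-\epsilon}{1-u^*},\label{loc1}\\
|v(P)-u^*|\ge(1-\epsilon)Sp,\qquad |q(x)-u^*|\ge(1-\epsilon)q'(x^*)E .\label{loc2}
\end{gather}
If $|y-x^*|\le\epsilon^2(L-x^*)$ and $s\in[c_{\min},c_{\max}]$, then $(L-y)/s\in[d-\tau,d]$. So at a time $r\ge T$ the plant reads $U$ at a point of
\[
J_r=[r-d,\ r-d+\tau].
\]
For $t\ge T$, \eqref{psilow} gives $\sigma(t)\le t+d$. For $r\in[t,\sigma(t)]$ we have $|X_t(r)-x^*|\le E(t)$ and $r-d\le t$, so the path $X_t$ also reads a value that $U$ takes on $J_r$.

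\emph{2) Variation of the input.} Let $t\ge T+d$. By Lemmas~\ref{sign} and~\ref{effort}, for almost every $r\ge t$,
\begin{equation}\label{Edot}
-\dot E(r)=c(r)\,\frac{w(\phi(r))+|q(x(r))-u^*|}{1-U(\phi(r))}\ge c_{\min}e^{-K\tau}w(r-d).
\end{equation}
Since $K\tau\le C$, integration gives $\int_{t-d}^\infty w\le CE(t)$. Because $\dot w\ge-Kw$, the negative variation of $w$ on $[t-d,\infty)$ is at most $CSE(t)$. As $w\ge0$ and $w\to0$, the negative variation bounds both the supremum and the positive variation. Therefore
\begin{equation}\label{TV}
\sup_{[t-d,\infty)}w+\int_{t-d}^\infty|\dot U|\le CSE(t).
\end{equation}

\emph{3) Prediction error.} By step 1) and \eqref{TV}, for almost every $r\in[t,\sigma(t)]$,
\[
|\dot X_t(r)-\dot x(r)|\le C|X_t(r)-x(r)|+C\int_{J_r}|\dot U|+C\epsilon SE(t).
\]
The three terms account for the differences in state, input and speed. By Fubini's theorem and \eqref{TV}, the integral over $r$ of the middle term is at most $C\tau SE(t)$. Gronwall's inequality now gives $|X_t-x|\le C\epsilon SE(t)$ on $[t,\sigma(t)]$. Since $E$ is nonincreasing,
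\begin{equation}\label{gap}
p(t)\ge E(t+d)-C\epsilon SE(t).
\end{equation}

\emph{4) Decay.} Let $r\ge T_1=T+3d$. By Lemma~\ref{effort}, \eqref{loc1} and $1/R\le h$, there is $t\in[\phi(r)-\tau,\phi(r)]$ with $U(t)=v(P(t))$ and $w(t)\le w(\phi(r))$. Hence $|t-(r-d)|\le\tau$, and $w(\phi(r))\ge(1-\epsilon)Sp(t)$ by \eqref{loc2}. From \eqref{Edot} and \eqref{TV} we get $|\dot E|\le CSE$, so that $E(r+\tau)\ge(1-C\epsilon S)E(r)$. Thus \eqref{gap} yields
\[
p(t)\ge E(r)-C_1\epsilon S\,E(r-d-\tau),
\]
which fixes $C_1$. Inserting these bounds and \eqref{loc1}, \eqref{loc2} into the equality in \eqref{Edot}, we obtain
\begin{equation}\label{halanay}
\dot E(r)\le-(1-\epsilon)^3\lambda_S\Big[E(r)-C_1\epsilon S\,E\big(r-(1+6\epsilon)D^*\big)\Big]
\end{equation}
for almost every $r\ge T_1$. Let $N=\max_{0\le r\le T_1}E(r)e^{\lambda r}$. By \eqref{lambda}, the function $Ne^{-\lambda r}$ satisfies the inequality opposite to \eqref{halanay}. Comparison on successive intervals of length $(1+6\epsilon)D^*$ gives $E(r)\le Ne^{-\lambda r}$ for all $r\ge0$. Theorem~\ref{main} bounds $N$, and $\Omega$ on $[0,T_1]$, by a fixed multiple of $\Omega(0)$. The claim follows from \eqref{OmegaE}. \cqfd

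\subsection{A matching limitation on all causal controllers}

\begin{thm}\label{optimal}
Let $c^\pm\equiv\theta_1(1\pm\epsilon)$, so that the speed is an arbitrary measurable function with values in this band. Let $\lambda^*(\epsilon)$ be the supremum of the exponents guaranteed by causal controllers. There are $\epsilon_0$ and $C_2$ such that
\begin{equation}\label{star}
\left|\lambda^*(\epsilon)-\frac1{D^*}\left(\ln\frac1\epsilon-\ln\ln\frac1\epsilon\right)\right|\le C_2,\qquad 0<\epsilon\le\epsilon_0 .
\end{equation}
The lower bound on $\lambda^*(\epsilon)$ in \eqref{star} is guaranteed by the controller \eqref{law}, \eqref{R} with $S=\frac{4}{L-x^*}\ln\frac1\epsilon$.
\end{thm}

\textbf{Proof:} Write $\Lambda=\ln(1/\epsilon)$.

\emph{1) Lower bound.} For small $\epsilon$, the stated slope satisfies $S\ge S_{\min}$, and $\lambda_S\ge4\Lambda/D^*$. Let $\lambda D^*=\Lambda-\ln\Lambda-B$. Then $C_1\epsilon Se^{(1+6\epsilon)\lambda D^*}\le Ce^{-B}$, which is at most $1/2$ for a suitable constant $B>0$. The right-hand side of \eqref{lambda} is then at least $2(1-\epsilon)^3\Lambda/D^*\ge\lambda$ for small $\epsilon$, and Theorem~\ref{rate} applies.

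\emph{2) Setting for the upper bound.} Suppose that a causal controller guarantees $\lambda>0$, and let $\epsilon\le1/4$. Take $U_0\equiv u^*$ and $x_0\ne x^*$ so close to $x^*$ that all resulting solutions satisfy $|x-x^*|\le\epsilon^2(L-x^*)$ and $U\le v_{\max}$ at all times. Let $Q$ be the supremum of $|x(t)-x^*|e^{\lambda t}$ over all these solutions, for all speeds and all $t\ge0$. Then $0<Q<\infty$.

Put $c_1=c_{\min}$, $c_2=c_{\max}$ and $\rho=\epsilon D^*$. Along these solutions, the delay lies in $[D^*+\rho,D^*+2\rho]$ at speed $c_1$ and in $[D^*-\rho,D^*]$ at speed $c_2$. At every speed it is at least $D^*-\rho$.

Fix one of the solutions and a time $t\ge0$, and set
\[
t_f=t+D^*-\rho,\qquad b=t_f-3\rho,\qquad \delta=Qe^{-\lambda b}.
\]
By causality, the solution can be continued from time $t$ with any speed. On $[t,t_f]$ every continuation reads only inputs issued up to time $t$, which are common to all of them. On $[b,t_f]$ every continuation is within $\delta$ of $x^*$. Let $x_1$ and $x_2$ be continuations with the constant speeds $c_1$ and $c_2$.

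Define $G(\theta)=\int_0^\theta(1-U)$ for $-h\le\theta\le t$. Suppose that a continuation $y$ has the constant speed $c_i$ on a subinterval of $[t,t_f]$, and let $\phi_y(r)=r-(L-y(r))/c_i$ there. Then $\dot\phi_y=(1-q(y))/(1-U(\phi_y))$, which is bounded above and away from zero. A change of variables gives the mass balance
\begin{equation}\label{mass}
\frac{d}{dr}G(\phi_y(r))=1-q(y(r)).
\end{equation}

\emph{3) The two continuations stay close.} Given $s\in[t,t_f]$, continue $x_1$ from time $s$ with the speed $c_2$, and call the result $y$. On $[s,t_f]$, the function $m=G(\phi_y)-G(\phi_{x_2})$ satisfies
\[
\frac{1-v_{\max}}{c_2}\,|y-x_2|\le|m|\le\frac{|y-x_2|}{c_2},\qquad |\dot m|\le\theta_2|y-x_2|\le C|m| .
\]
Since $|y(t_f)-x_2(t_f)|\le2\delta$, Gronwall's inequality backward in time gives
\begin{equation}\label{close}
|x_1(s)-x_2(s)|\le C\delta,\qquad t\le s\le t_f .
\end{equation}

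\emph{4) Comparison of the mass balances.} The delays of $x_1$ exceed those of $x_2$ by at least $\rho$ and at most $3\rho$. By the intermediate value theorem, there are $t'\in[t+\rho,t+3\rho]$ and $b'\in[b+\rho,t_f]$ with
\begin{equation}\label{match}
\phi_{x_1}(t')=\phi_{x_2}(t),\qquad \phi_{x_1}(b')=\phi_{x_2}(b).
\end{equation}
Then \eqref{mass} gives $\int_t^b(1-q(x_2))=\int_{t'}^{b'}(1-q(x_1))$. With $q_i=q(x_i)-u^*$, this is
\[
(1-u^*)\big[(t'-t)-(b'-b)\big]=\int_t^{t'}q_2+\int_{t'}^{b'}(q_2-q_1)-\int_b^{b'}q_2 .
\]
By \eqref{close}, the right-hand side is at most $C\epsilon Qe^{-\lambda t}+C\delta$ in absolute value. By \eqref{match}, the bracket equals
\[
\frac{x_2(t)-x^*}{c_2}-\frac{x_1(t')-x^*}{c_1}-\frac{x_2(b)-x^*}{c_2}+\frac{x_1(b')-x^*}{c_1}.
\]
Since $x_2(t)=x(t)$ and $t'\ge t+\rho$, we conclude that
\[
|x(t)-x^*|\le\frac{c_2}{c_1}\,Qe^{-\lambda(t+\rho)}+C\epsilon Qe^{-\lambda t}+C\delta .
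\]
Multiply by $e^{\lambda t}$, take the supremum over $t$ and over all solutions, and divide by $Q$. As $c_2/c_1\le1+C\epsilon$, the result is
\begin{equation}\label{obstruction}
1-e^{-\epsilon\lambda D^*}\le C\epsilon+Ce^{-(1-4\epsilon)\lambda D^*},
\end{equation}
with $C$ independent of the controller. The left-hand side increases with $\lambda$ and the right-hand side decreases. At $\lambda D^*=\Lambda-\ln\Lambda+\ln(2C)$ they equal $(1+o(1))\epsilon\Lambda$ and $(\frac12+o(1))\epsilon\Lambda$, respectively, as $\epsilon\to0$. For small $\epsilon$, \eqref{obstruction} therefore forces $\lambda D^*<\Lambda-\ln\Lambda+\ln(2C)$. \cqfd

\begin{remark}
In physical terms, the best factor by which the error can be reduced per transit time $D^*$, in the long run and for the worst speed, is of order $\epsilon\ln(1/\epsilon)$. The nozzle parameter $\theta_2$ and the feeding capacity $v_{\max}$ affect only the bounded term in \eqref{star}. By \eqref{H}, the corresponding factor for the constant feed tends to $e^{-\alpha(L-x^*)}$ as $\epsilon\to0$.
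\end{remark}

\section{Conclusions}

For the extruder model of \cite{DBK}, an interval predictor and a rate limiter make the Bang-Bang law globally exponentially stabilizing for every transport speed that stays between known positive bounds. The design contains the exact compensator of \cite{DBK}, up to a short start-up. For small unknown fluctuations and a suitable slope, its decay exponent is optimal up to an additive constant.

The proofs use exact measurement of $x$, knowledge of $\theta_2$, and the order structure of a scalar plant. Measurement noise, coupled temperature dynamics, and the robustness of the unmodified isothermal compensator simulated in \cite{DBK} are not treated here.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

The hypotheses of Theorem~\ref{main} are in force throughout. Lemmas~\ref{propagate}--\ref{effort} concern an arbitrary closed-loop solution.

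\begin{lem}[\textbf{Prediction Time}]\label{clock}
The function $\psi$ is continuous and nondecreasing in $x$, and
\begin{equation}\label{psibounds}
t-h\le\psi(t,x)\le t-(L-x)_+/c^-(t).
\end{equation}
Every path $y$ satisfies
\begin{equation}\label{growth}
\psi(b,y(b))\ge\psi(a,y(a))+\eta(b-a),\qquad 0\le a\le b .
\end{equation}
Consequently, $\sigma(t,y)\in[t,t+h]$ is well defined and $0\le\sigma(b,y)-\sigma(a,y)\le(b-a)/\eta$. The map $\Pi(t,y)$ is nondecreasing in $y$, and it is continuous in $(t,y)$ for locally uniform convergence of paths.
\end{lem}

\textbf{Proof:} The expression minimized in \eqref{psi} is at least $t-h+(1-\eta)(r-t)$, and at $r=t$ it equals the right-hand side of \eqref{psibounds}. This proves \eqref{psibounds} and confines the minimum to $r-t\le h/(1-\eta)$. Continuity and monotonicity of $\psi$ follow from those of $\chi$.

By comparison, $y(b)\ge\chi(b;a,y(a))$, and hence $\chi(r;b,y(b))\ge\chi(r;a,y(a))$ for $r\ge b$. Inserting this into \eqref{psi} gives \eqref{growth}. The assertions about $\sigma$ follow from \eqref{psibounds} and \eqref{growth}.

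Let $y_1\le y_2$ be paths, and write $\sigma_i=\sigma(t,y_i)$ and $\Pi_i=\Pi(t,y_i)$. Monotonicity of $\psi$ gives $\sigma_2\le\sigma_1$. If $\Pi_1>\Pi_2$, then $\sigma_2<\sigma_1$. Constants are paths, so \eqref{growth} yields
\[
t=\psi(\sigma_1,\Pi_1)>\psi(\sigma_2,\Pi_1)\ge\psi(\sigma_2,\Pi_2)=t,
\]
which is impossible. Finally, with $\sigma=\sigma(t,y)$, \eqref{growth} gives $\eta|\sigma(t',y')-\sigma|\le|t'-\psi(\sigma,y'(\sigma))|$ for any $t'\ge0$ and any path $y'$. This proves continuity. \cqfd

\begin{lem}[\textbf{Existence and Continuation}]\label{exist}
Every closed-loop solution on $[0,T]$, $T\ge0$, extends to $[0,\infty)$, for every continuation of the speed that satisfies Assumption~\ref{speed}. Along any solution, $P^\pm$ and $P$ are continuous.
\end{lem}

\textbf{Proof:} Consider inputs with a common Lipschitz constant and values in a common compact subset of $[0,1)$. For these inputs, $f$ is uniformly bounded and uniformly Lipschitz in $x$ and in the supremum norm of the input. By Gronwall's inequality, $x$ and $X_t^\pm$ depend continuously on $(t,U)$ for locally uniform convergence. By Lemma~\ref{clock}, so do $P^\pm(t)$ and $P(t)$.

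Extend the input to $U_n$ as follows. On each interval $[s_j,s_{j+1}]$, where $s_j=T+j/n$, let $U_n$ move at rate $R$ toward $v(P_n(s_j))$ and stop if it reaches that value. Here $P_n$ is the predictor state generated by $U_n$, and $P_n(s_j)$ depends only on $U_n$ up to time $s_j$. These inputs form a family of the above kind. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to an input $U$ with $|\dot U|\le R$ after time $T$, and $P_n\to P$ locally uniformly along it. If $U(t)<v(P(t))$ for some $t>T$, then $\dot U_n=R$ on a fixed neighborhood of $t$ for large $n$. Hence $\dot U=R$ there. The opposite inequality is treated in the same way, so \eqref{law} holds. \cqfd

\begin{lem}[\textbf{Propagation of the Predictor Bounds}]\label{propagate}
Let $0\le a\le b$ and $U(a)\le v_{\max}$. If $U\le U(a)$ on $[a,b]$, then
\begin{equation}\label{up}
P^+(b)\le P^+(a)+\frac A\eta\,\big|U(a)-q(P^+(a))\big|\,(b-a).
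\end{equation}
If $U\ge U(a)$ on $[a,b]$, then
\begin{equation}\label{down}
P^-(b)\ge P^-(a)-\frac A\eta\,\big|U(a)-q(P^-(a))\big|\,(b-a).
\end{equation}
\end{lem}

\textbf{Proof:} In the first case $U^b\le U^a$. The path $X_b^+$, which equals $x$ on $[a,b]$, is therefore a subsolution on $[a,\infty)$ of the equation for $X_a^+$. By (C1), $X_b^+\le X_a^+$, and Lemma~\ref{clock} gives $P^+(b)\le\Pi(b,X_a^+)$.

By \eqref{psibounds} and \eqref{growth}, after the time $\sigma(a,X_a^+)$ the path $X_a^+$ reads only the frozen value $U(a)$. By (C2), it then moves from $P^+(a)$ toward $q^{-1}(U(a))$ without crossing it. Its velocity is thus at most $A|U(a)-q(P^+(a))|$ in absolute value. Since $\sigma(b,X_a^+)-\sigma(a,X_a^+)\le(b-a)/\eta$, we obtain \eqref{up}. The proof of \eqref{down} is symmetric. \cqfd

\begin{lem}[\textbf{Start-Up and Invariance of the Physical Domain}]\label{start}
Let $V^+=v(\min\{P^+,x^*\})$ and $V^-=v(\max\{P^-,x^*\})$. There is $t_1\le1/R$ such that $U$ lies between $U(0)$ and $u^*$ on $[0,t_1]$, and
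\begin{equation}\label{band}
V^-(t)\le U(t)\le V^+(t),\qquad t\ge t_1 .
\end{equation}
Moreover, $x(t)<L$ for all $t\ge0$. If $c^-=c^+$, the equality $U=v(P)$ is reached by time $1/R$ and persists once it holds.
\end{lem}

\textbf{Proof:} Both $u^*$ and $v(P)$ belong to $[V^-,V^+]\subset[0,v_{\max}]$. As long as $U$ is outside $[V^-,V^+]$, it therefore moves toward $u^*$ at rate $R$. So it first belongs to this interval at a time $t_1\le1/R$.

Suppose that $U(a)=V^+(a)$ and $U>V^+$ on $(a,b]$, where $t_1\le a<b$. Then $\dot U=-R$ on $(a,b)$, and \eqref{up} gives $P^+(b)\le P^+(a)+A(b-a)/\eta$. By \eqref{R},
\[
V^+(b)\ge V^+(a)-\frac{SA}{\eta}(b-a)\ge U(a)-R(b-a)=U(b),
\]
a contradiction. The lower bound in \eqref{band} follows in the same way from \eqref{down}. If $c^-=c^+$, then $P^-=P^+=P$, and the whole argument applies with both $V^\pm$ replaced by $v(P)$.

On $[0,t_1]$ we have $x\le x_0+c_{\max}/((1-\bar u)R)<L$. Suppose that $x$ first reaches $L$ at a time $b>t_1$. Then $\phi(r)\to b$ as $r\uparrow b$. If $U(b)<q(L)$, it follows that $\dot x<0$ just before $b$, which is impossible. If $U(b)\ge q(L)$, the constant $L$ is a subsolution of the equation for $X_b^+$, so $P^+(b)\ge L$. Then \eqref{band} gives $U(b)\le u^*<q(L)$, again a contradiction. \cqfd

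\begin{lem}[\textbf{Preservation of the Sign of the Error}]\label{sign}
There is $t_2\in[t_1,2h]$ such that $U=u^*$ on $[t_1,t_2)$ and one of the following holds on all of $[t_2,\infty)$:
\begin{align*}
\text{\rm(A)}\quad&P=P^+\le x^*\ \text{ and }\ u^*\le U\le v(P);\\
\text{\rm(B)}\quad&P=P^-\ge x^*\ \text{ and }\ v(P)\le U\le u^* .
\end{align*}
Put $X_t=X_t^+$ in case {\rm(A)}, $X_t=X_t^-$ in case {\rm(B)}, and $\sigma(t)=\sigma(t,X_t)$. Let $E=|x-x^*|$, $p=|P-x^*|$ and $w=|U-u^*|$. On $[3h,\infty)$ we have $x\le x^*$ in case {\rm(A)}, $x\ge x^*$ in case {\rm(B)}, and $E$ is nonincreasing. Moreover, for $t\ge3h$,
\begin{equation}\label{order}
|X_t-x^*|\le E(t)\ \text{ on }[t,\sigma(t)],\qquad P(t)\in[0,L),\qquad w(t)\le Sp(t)\le SE(t).
\end{equation}
\end{lem}

\textbf{Proof:} We first show that, after $t_1$, the inequality $P^+\le x^*$ persists once it holds. Otherwise there are $t_1\le a<b$ with $P^+(a)=x^*$ and $P^+>x^*$ on $(a,b]$. By \eqref{band}, $U\le u^*$ on $[a,b]$. Since $P^-(a)\le x^*$, \eqref{band} also gives $U(a)=u^*$. Now \eqref{up} yields $P^+(b)\le x^*$, a contradiction. By symmetry, $P^-\ge x^*$ persists as well.

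Let $t_2\ge t_1$ be the first time at which one of these two inequalities holds. On $[t_1,t_2)$ we have $V^-=V^+=u^*$, so $U=u^*$. If $t_2>t_1+h$, then for $t=t_1+h$ the paths $X_t^\pm$ read only the value $u^*$ after time $t$. By (C2), $P^+(t)\le x^*$ if $x(t)\le x^*$, and $P^-(t)\ge x^*$ otherwise. This contradicts the definition of $t_2$. Hence $t_2\le2h$, and (A) or (B) follows from \eqref{P} and \eqref{band}.

Consider case (A) and $t\ge3h$. From time $t$ on, the plant and $X_t$ read only values $\ge u^*$. If $X_t$ exceeded $x^*$ anywhere on $[t,\sigma(t)]$, then (C2) would give $P^+(t)>x^*$. So $X_t\le x^*$ on this interval, and $X_t$ is nondecreasing there by \eqref{g}. Thus
\[
x(t)\le X_t(r)\le P(t)\le x^*,\qquad t\le r\le\sigma(t).
\]
In particular $\dot x\ge0$ almost everywhere on $[3h,\infty)$, and \eqref{order} follows from \eqref{sector}. Case (B) is symmetric. \cqfd

\begin{lem}[\textbf{Bound on the Transient}]\label{transient}
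There is $M_0$, depending only on $\theta_2$, $L$ and $S$, such that $\Omega(t)\le M_0\Omega(0)$ for all $t\ge0$.
\end{lem}

\textbf{Proof:} Let $[u_-,u_+]$ be the smallest interval containing $u^*$, $q(x_0)$ and the range of $U_0$. Then $|u_\pm-u^*|\le(1+\theta_2)\Omega(0)$.

In case (A), Lemmas~\ref{start} and~\ref{sign} give $U\ge u_-$ on $[-h,\infty)$. By (C2), $P^+\ge q^{-1}(u_-)$ at all times. Lemma~\ref{start} then gives
\[
u_-\le U\le\max\{u_+,\,v(q^{-1}(u_-))\}.
\]
In case (B) we obtain in the same way $\min\{u_-,v(q^{-1}(u_+))\}\le U\le u_+$. By (C2), $q(x(t))$ obeys the same bounds as $U$ in either case. The function $q^{-1}$ has the Lipschitz constant $\kappa=(1+\theta_2L)^2/\theta_2$ on $[0,q(L)]$. The function $v\circ q^{-1}$ fixes $u^*$ and is $S\kappa$-Lipschitz on $[0,1)$. Since $x(t)\in[0,L)$, the claim follows. \cqfd

\begin{lem}[\textbf{Lower Bound on the Control Effort}]\label{effort}
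Let
\[
K=\frac{SA}{\eta}\left(1+\frac{\theta_2}{k}\right),\qquad \gamma=\frac{k\,e^{-A\theta_2h}}{1+AhS\,e^{Kh}} .
\]
Then $\dot w\ge-Kw$ almost everywhere on $[3h,\infty)$. For each $\theta\ge5h$ there is $t\in[\theta-w(\theta)/R,\theta]$ with $U(t)=v(P(t))$ and $w(t)\le w(\theta)$. Finally,
\begin{equation}\label{gain}
w(\phi(r))\ge\gamma E(r),\qquad r\ge6h .
\end{equation}
\end{lem}

\textbf{Proof:} Call $t\ge3h$ a \emph{contact time} if $U(t)=v(P(t))$. The contact times form a closed set, on which $w\ge kp$ by \eqref{sector}. Off this set, $\dot w=R$ by \eqref{law} and Lemma~\ref{sign}. Since $0\le w<1$ and $1/R\le h/2$, the last contact time $t\le\theta$ exists and has the properties in the second assertion.

Let $a>3h$ be a point at which $\dot w(a)$ exists and is negative. Then $a$ is a contact time, and $w\le w(a)$ on $[a,b]$ for all $b>a$ close to $a$. Let $s$ be the last contact time in $[a,b]$. We apply \eqref{up} in case (A), or \eqref{down} in case (B), on $[a,s]$. Since $|U(a)-q(P(a))|\le w(a)+\theta_2p(a)\le(1+\theta_2/k)w(a)$, this gives
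\[
p(s)\ge p(a)-\frac KS\,w(a)(b-a).
\]
Both $a$ and $s$ are contact times, and $v$ is monotone and $S$-Lipschitz. Hence
\[
w(b)\ge w(s)\ge w(a)-Kw(a)(b-a).
\]
Letting $b\downarrow a$ proves the first assertion.

Now let $t\ge4h$ be a contact time. By the first assertion, $w\le e^{Kh}w(t)\le Se^{Kh}p(t)$ on $[t-h,t]$. So on $[t,\sigma(t)]$ the function $z=|X_t-x^*|$ satisfies
\[
|\dot z|\le A\big(\theta_2z+Se^{Kh}p(t)\big),\qquad z(t)=E(t),\qquad z(\sigma(t))=p(t).
\]
Gronwall's inequality backward in time gives $E(t)\le e^{A\theta_2h}(1+AhSe^{Kh})p(t)$. Therefore $w(t)\ge kp(t)\ge\gamma E(t)$.

For $r\ge6h$, apply the second assertion with $\theta=\phi(r)\ge5h$. It provides a contact time $t\in[4h,r]$ with $w(\phi(r))\ge w(t)\ge\gamma E(t)\ge\gamma E(r)$, which proves \eqref{gain}. \cqfd

\end{document}
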